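\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cel}{c_{\mathrm{el}}}
\newcommand{\cint}{c_{\mathrm{int}}}

\title[Intermittent optimal control of seasonal SEIRS models]
{Periodic calendars and intermittent optimal control of seasonal
SEIRS models with slow renewal of susceptibles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 34H05, 92D30; Secondary: 49N20, 34E13}
\keywords{Epidemic model, seasonality, vaccination and treatment,
optimal control, periodic turnpike, Floquet exponent}

\begin{document}

\begin{abstract}
We consider an SEIRS model with mass-action incidence and an annual transmission
rate. It is controlled at quadratic cost by vaccination, with a sufficiently large
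upper bound, and by treatment, with no upper bound. We study the limit of slow
renewal of susceptibles and long horizons, with weights scaled so that all costs are
comparable. Suppose that the disease can invade and that the controls are too
expensive for elimination to be optimal. If transmission is constant, then constant
controls are asymptotically optimal. For every non-constant transmission rate and
every $k$, all controls with a period of $k$ years lose a fixed amount per year, and
optimal strategies concentrate almost all infections in a vanishing fraction of the
years. In the same limit, weak seasonality lowers the optimal cost at first order in
its amplitude, and controls of a fixed period miss this gain. For suitable data,
controls of a given period are worse than optimal by any prescribed factor.
\end{abstract}

\maketitle

\section{Introduction}

Many infections are seasonal, and health authorities usually answer them with a
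calendar: a plan of vaccination and treatment that is repeated every year, or every
few years. It is natural to ask whether anything is lost by doing so.

Gaff and Schaefer~\cite{GS} studied autonomous epidemic models with vaccination and
treatment as controls. Mateus, Rebelo, Rosa, Silva and Torres~\cite{MRRST} introduced
periodic coefficients in the SEIRS case, in order to understand how seasonality
changes the optimal strategy. They examined this question by simulation. In their
example the seasons add an annual oscillation to the optimal controls and leave the
cost almost unchanged. Numerical optimal controls for other seasonal models can be
found in~\cite{BDD,Mueller}. The analytical studies~\cite{Doutor,OM} take vaccination
to be periodic from the start, and optimize it around the disease-free state.

Control theory gives some support to the restriction to calendars. For
linear-quadratic problems with periodic targets, Tr\'elat, Zhang and
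Zuazua~\cite{TZZ} proved that optimal solutions on long horizons stay near a periodic
one. They proposed a nonlinear version of this periodic turnpike property with a view
to the life sciences; see~\cite{TZ} for an approach through dissipativity. We know of
no earlier result that decides whether calendars are optimal, among all controls, for
an endemic seasonal SEIRS model.

Here we decide this when susceptibles are renewed slowly. We take the problem
of~\cite{MRRST} with mass-action incidence, a seasonal transmission rate $\beta$, and
no upper bound on the treatment rate. We assume that the disease can invade and that
the bound on vaccination is large enough. The renewal rate $\delta$ (births plus loss
of immunity) tends to zero, the horizon is long compared with $1/\delta$, and the
weights are scaled so that the three terms of the cost are comparable. In this limit
we prove the following.
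\begin{enumerate}
\item Calendars with a period of $k$ years are asymptotically optimal if and only if
$\beta$ is constant or elimination is asymptotically optimal
(Theorem~\ref{thm:cal}). The epidemic's response to a calendar is not assumed to be
periodic.
\item For every non-constant $\beta$, optimal prevalence is negligible in almost all
years. If the controls are expensive enough, its mean is not negligible, and so
infections are concentrated in rare epidemic years (Theorem~\ref{thm:int}).
\item When elimination is not optimal, weak seasonality lowers the optimal cost at
first order in its amplitude. We identify the coefficient, and show that calendars of
a fixed period gain nothing at this order (Theorem~\ref{thm:weak}).
\item For suitable data, calendars of a given period are worse than optimal by an
arbitrarily large factor (Theorem~\ref{thm:ratio}).
\end{enumerate}

The reason is that treatment has two tasks. It must hold the growth rate of the
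infection at zero, and it should shorten infections. Without seasons, one constant
rate is best for both. With seasons, the cheapest annual schedule for the first task
is never the best for the second. Since a treatment rate costs the same at every
prevalence, it pays to use the cheap schedule in most years, and to move the
infections into a few years in which the other schedule is used.

Multi-annual oscillations of the uncontrolled seasonal model are
classical~\cite{SS}. The closest result on optimal policies that we know is due to
Sheffield~\cite{Sheffield}. He showed that oscillating policies are best for a
linearized autonomous SEIR model in which transmission is the control and its integral
is the reward. Our effect is a different one, since it disappears in the autonomous
case. Among our tools, the convexity of the growth rate goes back to
Kingman~\cite{Kingman}, and appears for periodic systems in~\cite{CGL}. Prescribing
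$I$ and solving for the control is the idea of flatness~\cite{FLMR}. The slow motion
between outbreaks, used in Section~\ref{sec:cal}, is the entry--exit mechanism studied
for uncontrolled models in~\cite{JKPS}.

Section~\ref{sec:model} formulates the problem. Section~\ref{sec:frozen} treats the
system with a constant number of susceptibles, and Section~\ref{sec:constr} builds
admissible controls from it. Intermittency is proved in Section~\ref{sec:int} and the
criterion for calendars in Section~\ref{sec:cal}. Section~\ref{sec:cost} measures the
effect on the cost.

\section{The seasonal SEIRS model and the optimal control problem}
\label{sec:model}

Time is measured in years. We take the model of~\cite{MRRST} with incidence
$\beta(t)SI$ and total population $S+E+I+R=1$. The constants $\mu\ge0$, $\eta\ge0$,
$\eps$ and $\gamma$ are the rates of birth and death, loss of immunity, progression
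and recovery. The running cost is $\kappa_1I+\kappa_2T^2+\kappa_3V^2$, where $T$ and
$V$ are the rates of treatment and vaccination.

Let $\delta=\mu+\eta>0$. In an endemic state $I$ is of order $\delta$, and a change of
order one in $S$ takes $V$ of order $\delta$ or $T$ of order one. We therefore write
$V=\delta v$ and $(\kappa_1,\kappa_2,\kappa_3)=(1/\delta,k_2,k_3/\delta^2)$. After
eliminating $R$, the problem is
\begin{equation}\label{P}\tag{P}
\begin{gathered}
\frac1{t_f}\int_0^{t_f}L\,dt\longrightarrow\min,
\qquad L=\frac I\delta+k_2T^2+k_3v^2,\\
\begin{cases}
S'=\delta(1-S-vS)-\eta(E+I)-\beta(t)SI,\\
E'=\beta(t)SI-(\eps+\mu)E,\\
I'=\eps E-(\gamma+\mu+T)I.
\end{cases}
\end{gathered}
\end{equation}
The horizon $t_f$ is an integer. The initial values $S_0,E_0,I_0$ are fixed and
positive, with sum at most $1$. The controls are measurable, with $0\le v\le\nu$,
$T\ge0$ and $T\in L^2$. A \emph{process} is a pair of controls together with its
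solution.

For a constant $S>0$ and a $k$-periodic $T\in L^2_{\rm loc}$, where $k$ is a positive
integer, let $\lambda(S,T)$ be the principal Floquet exponent of
\begin{equation}\label{frozen}
e'=\beta Si-\eps e,\qquad i'=\eps e-(\gamma+T)i.
\end{equation}
We write $\av{\cdot}$ for the mean over a period or over $[0,t_f]$, and define
\begin{gather*}
Q(S)=\min\{\av{T^2}: T\text{ is $1$-periodic},\ \lambda(S,T)\le0\},\\
\cel=\min_{0\le v\le\nu}\Big\{k_2Q\Big(\frac1{1+v}\Big)+k_3v^2\Big\}.
\end{gather*}
By Lemma~\ref{lem:av} and Theorem~\ref{thm:upper} below, $\cel$ is the limiting yearly
cost of eliminating the disease. We always assume:
\begin{enumerate}[C1)]
\item $\beta$ is positive, $1$-periodic and $C^1$, and $\eps,\gamma,k_2,k_3>0$;
\item $\lambda(1,0)>0$, that is, the disease can invade;
\item $k_3\nu^2>k_2Q(1)$, that is, permanent vaccination at the maximal rate costs
more than elimination by treatment.
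\end{enumerate}

Let $W$ be the infimum in~\eqref{P}. Let $W_k$ be the infimum over \emph{calendars of
period $k$}, that is, over $k$-periodic pairs $(T,v)$. A \emph{slow sequence} is a
sequence of triples $(\mu,\eta,t_f)$ with
\[
\delta\to0,\qquad \delta t_f\to\infty,
\]
the other data being fixed. We omit its index. A sequence of processes is
\emph{asymptotically optimal} if $\av L-W\to0$. This includes every sequence of
minimizers, so we need no uniqueness result.

Throughout, $\delta$ is small and $B=\max\beta$. The letters $c,C$ denote positive
constants independent of $\mu,\eta,t_f$, and $x\asymp y$ means $cy\le x\le Cy$.

\section{The system with a constant number of susceptibles}
\label{sec:frozen}

The monodromy matrix of~\eqref{frozen} is positive. By the Perron--Frobenius theorem
there are positive $k$-periodic functions $e,i,\psi_E,\psi_I$ such that
\begin{align*}
e'&=\beta Si-(\eps+\lambda)e,& i'&=\eps e-(\gamma+T+\lambda)i,\\
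\psi_E'&=(\eps+\lambda)\psi_E-\eps\psi_I,&
\psi_I'&=(\gamma+T+\lambda)\psi_I-\beta S\psi_E,
\end{align*}
with $e(0)=1$ and $\psi_Ee+\psi_Ii=1$. The principal eigenvalue is simple, so $\lambda$
is smooth in $(S,T)$. If $T$ converges weakly in $L^2(0,k)$, then the fundamental
matrix converges uniformly on $[0,k]$, and so do $\lambda$ and these four functions.

\begin{lemma}
Let $\lambda_*,e,i,\psi_E,\psi_I$ correspond to $(S_*,T_*)$. Let $(E,I)$ be a positive
solution of the last two equations of~\eqref{P}, for arbitrary functions $S>0$ and $T$.
Put $a=\beta S_*\psi_Ei$, $\pi=\psi_Ii$ and
\[
Y=\psi_EE+\psi_II,\qquad G=(1-\pi)\log(E/e)+\pi\log(I/i).
\]
Then
\begin{align}
Y'&=(\lambda_*-\mu)Y+\psi_E\beta(S-S_*)I-\psi_I(T-T_*)I,\label{Y}\\
G'&\ge\lambda_*-\mu+a\log(S/S_*)-\pi(T-T_*).\label{G}
\end{align}
\end{lemma}

\begin{proof}
Identity~\eqref{Y} follows by differentiation. Put $x=\log(E/e)$, $y=\log(I/i)$,
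$s=\log(S/S_*)$ and $\tilde a=\eps\psi_Ie$. Then $\pi'=\tilde a-a$ and
\[
G'=(a-\tilde a)(x-y)+a(\e^{s+y-x}-1)+\tilde a(\e^{x-y}-1)+\lambda_*-\mu-\pi(T-T_*).
\]
Now use $\e^z-1\ge z$ twice.
\end{proof}

Applied to the Floquet solution for $(S,T)$, with $\mu=0$, inequality~\eqref{G} gives
\[
\lambda(S,T)\ge\lambda_*+\av a\log(S/S_*)-\av{\pi(T-T_*)}.
\]
Thus $\lambda$ is convex in $(\log S,T)$, with gradient $(\av a,-\pi)$. In particular,
it is strictly increasing in $S$ and strictly decreasing in $T$. The identity
$\lambda\av{e+i}=\av{(\beta S-\gamma-T)i}$ shows that $\lambda(S,BS)<0$, and that
$\lambda(S,0)<0$ for small $S$. By C2) there is a unique $S_c\in(0,1)$ with
$\lambda(S_c,0)=0$.

It follows that $Q$ is nondecreasing, convex in $\log S$, continuous, and zero on
$(0,S_c]$. Constant treatments show that $Q(S)=O((S-S_c)^2)$ near $S_c$. For $S>S_c$
the minimum defining $Q$, taken over real-valued $T$, is attained at a unique $T_S$.
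By the Lagrange rule, $\lambda(S,T_S)=0$ and $T_S=q\pi$ for a constant $q>0$. So $T_S$
is positive and continuous. We denote the corresponding function $i$ by $i_S$. For
$S_*>S_c$ and $T_*=T_{S_*}$, inequality~\eqref{G} becomes
\begin{equation}\label{cal}
T^2\ge T_*^2+(T-T_*)^2+2q\big(a\log(S/S_*)-\mu-G'\big).
\end{equation}

We turn to the duration of infections. For a periodic integrable function $i$, let
$e[i]$ be the periodic solution of $e'=\beta Si-\eps e$, and define the distribution
\[
U[i]=\eps e[i]-\gamma i-i'.
\]
It represents the treatment flow $Ti$. A \emph{profile at level $S$} is a nonzero
$1$-periodic $i\ge0$ with $U[i]\ge0$. It is \emph{strict} if $i\in C^1$, $i>0$ and
$U[i]>0$. For $S>S_c$ the profile $i_S$ is strict, and we set
\[
D(S)=\inf\big\{\av i/\av{\beta Si}: i\text{ is a profile at level }S\big\}.
\]
This is the least mean infectious period at level $S$. Since
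$\av{U[i]}=\av{\beta Si}-\gamma\av i$, we have $D\le1/\gamma$.

\begin{lemma}\label{lem:prof}
Let $S>S_c$.
\begin{enumerate}[a)]
\item Strict profiles are $L^1$-dense in the set of profiles.
\item If $\beta$ is not constant, and $i$ is a profile with $i\ge c$ and $U[i]\ge c$
for some $c>0$, then $\av i>D(S)\av{\beta Si}$.
\item For all $j,\zeta>0$ there is a positive solution $(e_*,i_*)$ of~\eqref{frozen},
with a continuous treatment $T_*>0$, all of some integer period $K$, such that
\[
\av{\beta Si_*}=j,\qquad \av{i_*+k_2T_*^2}\le D(S)j+k_2Q(S)+\zeta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
a) For a mollifier $\varphi$ we have
$U[i*\varphi]=U[i]*\varphi+\eps(e[i*\varphi]-e[i]*\varphi)$. The last term tends to
zero uniformly as $\varphi$ concentrates. Adding a small multiple of $i_S$ gives a
strict profile.

b) The function $w=D(S)\beta S-1$ is $C^1$ and not identically zero. For small $\xi>0$,
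$i+\xi w$ is a profile. Hence
\[
0\le\av{(1-D(S)\beta S)(i+\xi w)}=\av i-D(S)\av{\beta Si}-\xi\av{w^2}.
\]

c) Take a strict profile $i_1$ with $\av{\beta Si_1}=j$ and $\av{i_1}<D(S)j+\zeta/2$.
Let $w$ be the multiple of $\exp(A\cos(2\pi t/K))$ with mean $1$, and put
\[
i_*=wi_1+\xi i_S,\qquad e_*=e[i_*],\qquad T_*=U[i_*]/i_*.
\]
For fixed $A,\xi>0$ we have $U[i_*]=wU[i_1]+\xi T_Si_S+O(1/K)$. Up to $O(1/K)$, then,
$T_*$ is a convex combination of the positive functions $U[i_1]/i_1$ and $T_S$, with
weight $wi_1/i_*$ on the first. As $K\to\infty$, $\av{wf}\to\av f$ for continuous
$1$-periodic $f$. As $A\to\infty$, $w\to0$ in measure as a function of $t/K$. So it
suffices to take $\xi$ small, then $A$ large, then $K$ large, and to multiply
$(e_*,i_*)$ by the constant, close to $1$, that makes $\av{\beta Si_*}=j$.
\end{proof}

The solutions in c) are intermittent: they pay the least treatment cost and have the
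least infectious period at the same time. The corresponding total cost is
\[
\cint=\inf\big\{k_2Q(S)+k_3v^2+D(S)(1-S-vS)\big\},
\]
where the infimum is over $S>S_c$ and $0\le v\le\nu$ with $(1+v)S<1$. A minimizer $v$
for $\cel$ has $1/(1+v)\ge S_c$, so $(1/(1+v),v)$ lies in the closure of this set.
Hence $\cint\le\cel$. Taking $S$ slightly above $S_c$, and using $D\le1/\gamma$ and
$Q(S)=O((S-S_c)^2)$, we also get
\begin{equation}\label{edge}
\cint<k_3v^2+\frac{1-S_c-vS_c}{\gamma}
\quad\text{if }0\le v\le\nu\text{ and }(1+v)S_c<1.
\end{equation}

\begin{remark}
By~\eqref{edge}, $\cint<1/\gamma$ for all weights, while $\cel$ is positive and
homogeneous of degree one in $(k_2,k_3)$. So the condition $\cint<\cel$, used below,
holds once both weights are multiplied by a large enough constant.
\end{remark}

\section{Estimates and construction of admissible controls}
\label{sec:constr}

The ratio $r=\eps E/I$ and the sum $S+E+I$ satisfy
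\begin{gather}
r'=\eps\beta S+(\gamma+T-\eps)r-r^2,\qquad I'/I=r-\gamma-\mu-T,\label{r}\\
(S+E+I)'=\delta(1-S-E-I-vS)-(\gamma+T)I.\label{sum}
\end{gather}

\begin{lemma}\label{lem:apriori}
Every process satisfies $S\ge c$, $r\ge c$, $|E'|\le CE$ and
\begin{gather}
\int_{t_1}^{t_2}(E+I)\le C\big(1+\delta(t_2-t_1)\big),\label{mass}\\
r(t)\le C\int_{t-1}^t(1+T^2)\quad(t\ge1),\qquad
\int_{t_1}^{t_2}r^2\le2r(t_1)+C\int_{t_1}^{t_2}(1+T^2).\label{rbound}
\end{gather}
In particular $I\le CE$, and each function $Y$ in~\eqref{Y} satisfies $Y\asymp E$.
\end{lemma}

\begin{proof}
Estimate~\eqref{mass} follows from~\eqref{sum} and $(S+E)'\le\delta-\eps E$. Next,
\[
S'\ge\delta(1-E-I)-(\delta+\delta\nu+\beta I)S.
\]
By~\eqref{mass}, the coefficient of $S$ has a bounded integral on intervals of length
$1/\delta$. Variation of constants gives $S\ge cS_0$ for $t\le1/\delta$, and
$S\ge c(1-C\delta)$ afterwards. Now~\eqref{r} gives $r\ge c$, and hence $|E'|\le CE$.
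Finally, $r'\le C(1+T^2)-r^2/2$. Integrating gives the second bound in~\eqref{rbound}.
The first follows by comparison with the supersolution
$2/(t-t_0)+C\int_{t_0}^t(1+T^2)$.
\end{proof}

\begin{lemma}\label{lem:av}
Along a slow sequence, all processes satisfy, for each $S_*\in(0,1]$,
\begin{gather}
\av{1/S}=1+\av v+\av{\beta I/\delta}+o(1),\label{harm}\\
\av{|S-S_*|I/\delta}\le C\av{|S-S_*|}+o(1).\label{weight}
\end{gather}
If $\av v\to\bar v$ and $\av{\beta I/\delta}\to f$, then
$\liminf\av{T^2}\ge Q(1/(1+\bar v+f))$.
\end{lemma}

\begin{proof}
For~\eqref{harm}, integrate $(\log S)'$, divide by $\delta t_f$ and use~\eqref{mass}.
For~\eqref{weight}, do the same with $|S-S_*|S'\le|S-S_*|(\delta-\beta SI)$.

For the last claim, pass to a subsequence with $\av{\log S}\to\log S_*$. By~\eqref{harm}
and Jensen's inequality, $S_*\ge1/(1+\bar v+f)$. We may assume $S_*>S_c$, and we
average~\eqref{cal}. Here $G(0)$ is fixed and $G(t_f)\le C$. Also
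$\av{a\log(S/S_*)}\to0$, because $a$ is periodic and $\log S$ has total variation
$O(\delta t_f)$. Thus $\liminf\av{T^2}\ge Q(S_*)$.
\end{proof}

Let $[t_1,t_2]$ have integer endpoints and a length $n$ divisible by $k$. The
\emph{fold} of a function $f$ is
$\widehat f(t)=\frac kn\sum_{\ell=0}^{n/k-1}f(t_1+t+\ell k)$, for $0\le t\le k$.

\begin{lemma}\label{lem:fold}
Let $\delta\to0$ and $n\to\infty$. Suppose that on $[t_1,t_2]$ the mean of $I/\delta$ is
bounded and the mean of $|S-S_*|I/\delta$ tends to zero, and that $E+I=o(\delta n)$ at
both endpoints. Then, along a subsequence, $\widehat I/\delta\to i$ in $L^2$ and
$\widehat{TI}/\delta\to U[i]$ weakly as measures on $\mathbb R/k\mathbb Z$, where $U$
is taken at level $S_*$.
\end{lemma}

\begin{proof}
By the equations for $E$ and $I$, the means of $E/\delta$ and $TI/\delta$ are bounded.
So $\widehat E/\delta$ and $\widehat I/\delta$ are bounded in $BV$, and subsequences
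converge in $L^2$. Their values at $0$ and $k$ differ by $o(1)$. We can therefore pass
to the limit in the folded equations, as distributions on $\mathbb R/k\mathbb Z$.
\end{proof}

\begin{lemma}[Steering]\label{lem:steer}
For each $M\ge1$ there is $M'\ge3$ with the following property. Let $(E_*,I_*)$ be a
target with $1/M\le\eps E_*/I_*\le M$. Let a process end with $E=E_1$, and continue it
with any $v$.
\begin{enumerate}[a)]
\item If $E_1\ge M'E_*$, then some treatment $T\le C$ leads, at an integer time, to
$I=I_*$ and $E_*\le E\le CE_*$. This takes at most $C\log(E_1/E_*)$ years, during which
$\int E\le CE_1$.
\item If $E_1<M'E_*$, $T=0$, and $S$ stays above $S_c+\alpha$ with $\alpha>0$, then $E$
reaches $M'E_*$ within $C(1+\log(M'E_*/E_1))$ years, during which $\int E\le CE_*$.
\end{enumerate}
The constants depend on $M$, and in \textup{b)} also on $\alpha$.
\end{lemma}

\begin{proof}
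Part b) follows from~\eqref{Y} for $(S_c+\alpha,0)$, which gives $Y'\ge cY$.

For a), take $T=B$. Then~\eqref{Y} for $(1,B)$ gives $Y'\le-cY$. Stop at the first time
$t$ with $E=M'E_*$, and let $t'$ be the integer in $[t+1,t+2)$. For every treatment on
$[t,t']$ we have $E(t')\asymp M'E_*$. If $T=0$ there, then $r(t')\le C$. For large $M'$
we thus have $E(t')\ge E_*$ for every treatment, and $I(t')\ge I_*$ for $T=0$. If $T$ is
a large constant, then $r'\ge(T-\eps-r)r$ gives $r(t')\ge T/4$, and so $I(t')\le I_*$.
Some intermediate constant gives $I(t')=I_*$.
\end{proof}

Let $(e_*,i_*,T_*)$ be as in Lemma~\ref{lem:prof}c), at level $S_*$. To \emph{track} it
with amplitude $\theta$ means to prescribe $I=\theta\delta i_*$, with time counted from
an integer. Then $X=E/(\theta\delta e_*)$ and the required treatment satisfy
\begin{equation}\label{track}
X'=\frac{\beta S_*i_*}{e_*}\Big(\frac S{S_*}-X\Big)-\mu X,\qquad
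T=T_*+\frac{\eps e_*}{i_*}(X-1)-\mu.
\end{equation}
If $X\ge1$ initially and $S\ge S_*-o(1)$ throughout, then $X\ge1-o(1)$. Since
$\min T_*>0$, the treatment is then admissible.

\begin{theorem}[Cost of intermittent strategies and of elimination]\label{thm:upper}
Let $\zeta>0$. For small $\delta$, every process on $[0,t_0]$ can be continued with
$T\le C_\zeta$ so that
\[
\int_{t_0}^{t_0+t}L\le(\cint+\zeta)t+C_\zeta/\delta\qquad\text{for all }t\ge0.
\]
Along slow sequences, $\limsup W\le\cint$ and $\limsup W_1\le\cel$.
\end{theorem}

\begin{proof}
Choose $(S_*,v_*)$ nearly optimal for $\cint$, and apply Lemma~\ref{lem:prof}c) with
$j=1-S_*-v_*S_*$. First use $v=0$ and $T=B$ for $C/\delta$ years. This costs
$O(1/\delta)$. Since $E$ decays exponentially, for large $C$ it ends with
$E\le\delta^2$ and $S\ge(1+S_*)/2$.

Next steer to $\delta(e_*(0),i_*(0))$ with $v=0$. Whatever its duration, this step
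costs $O(1)$ and lowers $S$ by at most $O(\delta)$.

From its final time $t_1$, track with $\theta=1$ and $v=v_*$. Then $X$ is bounded and
\[
S'=\delta\big(1-(1+v_*+\beta i_*)S\big)+O(\delta^2),\qquad
\av{1+v_*+\beta i_*}=1/S_*.
\]
Solving this linear equation gives
$S=S_*+(S(t_1)-S_*)\e^{-\delta(t-t_1)/S_*}+O(\delta)$, uniformly in $t$. As
$S(t_1)>S_*$, formula~\eqref{track} gives $T>0$ and
$|T-T_*|\le C(\e^{-\delta(t-t_1)}+\delta)$. This proves the first claim, and $t_0=0$
gives the bound on $W$.

For the bound on $W_1$, take the constant $v$ that is optimal for $\cel$, and
$T=T_{S_1}$ with $S_1$ slightly above $1/(1+v)$. After $C/\delta$ years $S$ stays below
some $S_2<S_1$. Then $E$ decays exponentially, by~\eqref{Y} for $(S_2,T_{S_1})$.
Together with~\eqref{mass}, this gives $\int I\le C$. So
$\av L\to k_2Q(S_1)+k_3v^2$.
\end{proof}

We shall improve processes by replacing many pieces at once. Each new piece will end
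with slightly too many susceptible and exposed individuals, and the next lemma removes
this defect. A \emph{broken process} on $[0,t']$ starts at $(S_0,E_0,I_0)$ and is a
concatenation of pieces of processes, each shifted by an integer time. At the break
times $t_j$, which are integers, $I$ is continuous, and $(S,E)$ jumps down by
$(\Delta_jS,\Delta_jE)$.

\begin{lemma}[Repair]\label{lem:repair}
Fix $M$, let $0<\rho\le1$, and let $n\ge n_0(M)$ be an integer. Suppose that each break
is followed by at least $n$ years without a break, and that
\begin{gather*}
0\le\Delta_jE\le\Delta_jS\le\rho\min\{1,\delta n\},\qquad \Delta_jE\le ME(t_j+),\\
r(t_j+)\le M,\qquad \int_{t_j}^{t_j+\ell}T^2\le M\ell\quad(\ell=1,\dots,n).
\end{gather*}
Then there is a process on $[0,t']$ whose running cost $\widetilde L$ satisfies
\[
\widetilde L\ge L,\qquad
\int_0^{t'}(\widetilde L-L)\le C_M\Big(\rho+\frac1n\Big)\int_0^{t'}(1+L).
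\]
\end{lemma}

\begin{proof}
Keep $I$ and $v$. The first two equations of~\eqref{P} are then linear in $(S,E)$. Their
continuous solution is $(S+x,E+y)$, where $(x,y)$ is the sum of the solutions
$(x_j,y_j)$ of the homogeneous system that start from $(\Delta_jS,\Delta_jE)$ at time
$t_j$. The ratio $z=y_j/x_j$ starts in $[0,1]$ and satisfies
\[
z'=\beta I+(\beta I+\delta+\delta v+\eta z-\eps-\mu)z.
\]
Thus $z\ge0$. As long as $\delta(1+\nu+z)\le\eps/2$, we have
\[
(1+z)'\le(\beta I-\eps/2)(1+z)+\eps/2.
\]
Since the jumps are downward, \eqref{mass} holds for broken processes. Hence
$\int_s^t\beta I\le C+\eps(t-s)/4$, and $1+z\le4\e^C$. For small $\delta$ this bound
persists for all time. Therefore $x_j,y_j\ge0$ and $x_j'\le-\delta x_j$. Summing over
the breaks gives $y\ge0$ and $0\le x\le2\rho$.

Put $Z=y/E$. The third equation of~\eqref{P} holds with the treatment $T+rZ\ge T$, so
we have a process with $\widetilde L\ge L$. Between breaks and at breaks, respectively,
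\[
Z'=\frac{\eps\beta}r(x-SZ),\qquad Z(t_j+)\le(1+M)Z(t_j-)+M.
\]
As $S\ge c$, the function $Z_1=(Z-C\rho)_+$ satisfies $Z_1'\le-cZ_1/r$ between breaks.
By~\eqref{rbound} and Jensen's inequality, $\int_{t_j}^{t_j+\ell}1/r\ge\ell/C_M$ for
$\ell=1,\dots,n$. If $n$ is large, induction on $j$ gives $Z(t_j+)\le C_M$ and
\[
Z(t)\le C_M\big(\rho+\e^{-\min\{t-t_j,n\}/C_M}\big)\quad\text{until the next break}.
\]
Finally, $\widetilde L-L\le C_MZ(T^2+r^2)$. Over the $n$ years after a break, the
exponential term contributes at most $C_M$ to the integral, and there are at most
$t'/n$ breaks. The rest is bounded by~\eqref{rbound}.
\end{proof}

\section{Intermittency of the optimal solutions}
\label{sec:int}

We now show that an optimal strategy does not keep the disease at an endemic level.
The proof has three steps.
\begin{enumerate}
\item If prevalence is of order $\delta$ in a positive fraction of the years, we select
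many windows of such years.
\item Where $S$ is away from $S_c$, we replace each window by an intermittent solution,
which is cheaper.
\item Where $S$ is near $S_c$, we delete the windows and spend the time saved at the
rate $\cint$.
\end{enumerate}

\begin{theorem}[Intermittency of the optimal solutions of~\eqref{P}]\label{thm:int}
Assume \textup{C1)--C3)} and let $\beta$ be non-constant. Consider asymptotically
optimal processes along a slow sequence. Then, for every $\alpha>0$,
\[
\frac1{t_f}\,\#\Big\{\ell\in\{0,\dots,t_f-1\}:
\int_\ell^{\ell+1}I\,dt\ge\alpha\delta\Big\}\longrightarrow0.
\]
If $\cint<\cel$, then also $\liminf\av I/\delta>0$. In that case a fraction $1-o(1)$ of
all infections occurs in a fraction $o(1)$ of the years.
\end{theorem}

\begin{proof}
If $\av I/\delta\to0$ along a subsequence, then Lemma~\ref{lem:av} gives
$\liminf\av L\ge\cel$ along it. By Theorem~\ref{thm:upper}, this is impossible when
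$\cint<\cel$. The last assertion follows from the first two by letting $\alpha\to0$
slowly. Suppose now that the first assertion fails, and pass to a subsequence on which
the fraction is bounded below.

\emph{Step 1: windows.} Call an integer $\ell\ge1$ \emph{good} if
\[
\int_\ell^{\ell+1}I\ge\alpha\delta,\qquad
\int_{\ell-1}^{\ell+h}L\le Mh\quad(h=1,\dots,t_f-\ell).
\]
Since $\av L$ is bounded, the Hardy--Littlewood maximal inequality shows that the
second condition fails for at most $Ct_f/M$ integers. Fix $M$ so large that at least
$ct_f$ integers are good. At a good $\ell$, Lemma~\ref{lem:apriori} gives $r(\ell)\le C$
and $E(\ell)\ge c\delta$, and~\eqref{r} gives $I\ge cI(\ell)$ on $[\ell,\ell+1]$. Hence
\[
E(\ell)\asymp I(\ell)\asymp\delta,\qquad I\ge c\delta\text{ on }[\ell,\ell+1],\qquad
|S-S(\ell)|\le C\delta h\text{ on }[\ell,\ell+h].
\]
Along a further subsequence, there is a set $\mathcal G$ of at least $ct_f$ good
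integers such that one of the following holds:
\begin{enumerate}[(A)]
\item $|S-S_c|\ge\alpha_1$ on $\mathcal G$, with $\alpha_1>0$ fixed;
\item $|S-S_c|\le\alpha_1$ on $\mathcal G$, with $\alpha_1\to0$.
\end{enumerate}

Let $n\to\infty$ with $\delta n\to0$; we choose $n$ below. Cut $[0,t_f]$ into blocks of
$n$ years. A positive fraction of the blocks contain at least $cn$ elements of
$\mathcal G$. Keep every second one of these, except the last. In each kept block, the
first and last elements of $\mathcal G$ bound a \emph{window} $[t_1,t_2]$. There are at
least $ct_f/n$ windows. Each has length $n'\asymp n$, contains at least $cn$ good
integers, and is followed by $n$ years free of windows. On each window $S$ varies by
$O(\delta n)$.

\emph{Step 2: case} (A). Take $n=\lfloor\delta^{-1/4}\rfloor$. If
$S(t_1)\le S_c-\alpha_1$, then~\eqref{Y} for $(S_c-\alpha_1/2,0)$ shows that $E$ decays
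exponentially on the window. This contradicts $E(t_2)\asymp E(t_1)$. So
$S(t_1)\ge S_c+\alpha_1$.

We claim that there is $g>0$ such that, far along the sequence, every window can be
replaced by a piece with the following properties. It starts from the same state, its
length lies in $[n',2n]$, and its cost is smaller by at least $gn$. The jump from its
final state to the old state at $t_2$ satisfies the conditions of
Lemma~\ref{lem:repair}, with $\rho=2/\sqrt n$ and a constant $M$ fixed by Step~1 and
Lemma~\ref{lem:steer}a). It suffices to show that every sequence of windows has a
subsequence for which this holds with some $g>0$.

Take a subsequence along which $S(t_1)\to S_*$, the mean of $(T-T_{S_*})^2$ on the
window tends to some $d\ge0$, and the folds with $k=1$ converge as in
Lemma~\ref{lem:fold}. The good years give $i\ge c$, so $i$ is a profile. Put
$j=\av{\beta S_*i}>0$. At both endpoints $G=\log\delta+O(1)$. By~\eqref{cal}, the mean of
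$T^2$ on the window is therefore at least $Q(S_*)+d-o(1)$. If $d=0$, the good years also
give $U[i]\ge c\,T_{S_*}$, and Lemma~\ref{lem:prof}b) yields $\av i>D(S_*)j$. Whether or
not $d=0$, there is thus $\zeta>0$ such that, eventually,
\begin{equation}\label{excess}
\frac1{n'}\int_{t_1}^{t_2}\Big(\frac I\delta+k_2T^2\Big)\ge D(S_*)j+k_2Q(S_*)+3\zeta.
\end{equation}

Take $(e_*,i_*,T_*)$ from Lemma~\ref{lem:prof}c) for $S_*,j,\zeta$, and define $\theta$
by
\[
\theta\delta\int_0^{n'}\beta i_*=\int_{t_1}^{t_2}\beta I-\delta\sqrt n.
\]
Then $\theta\to1$. The new piece steers to $\theta\delta(e_*(0),i_*(0))$, tracks for $n'$
years, and steers to the old $(E(t_2),I(t_2))$. It uses the old $v$ during its first
$n'$ years and $v=0$ afterwards. Both steering phases last $O(1)$ years, with
$E+I=O(\delta)$. Throughout, $S=S(t_1)+O(\delta n)$. By~\eqref{track}, tracking is
admissible and $T-T_*\to0$ in mean square. By~\eqref{excess}, the cost is reduced by at
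least $\zeta n'$.

On both the old and the new piece, the increment of $S$ is
\[
\delta\int\big(1-(1+v)S(t_1)\big)-S(t_1)\int\beta I+O(\delta^2n^2).
\]
Hence $\Delta S=S(t_1)\delta\sqrt n+O(\delta)$, while
$0\le\Delta E\le CE(t_2)=O(\delta)$. The other conditions of Lemma~\ref{lem:repair} hold
because $t_2$ is good. This proves the claim.

Replace all the windows, apply Lemma~\ref{lem:repair}, and stop at time $t_f$. The
replacements save at least $cg\,t_f$ and the repair costs $o(t_f)$. This contradicts
asymptotic optimality.

\emph{Step 3: case} (B). Put $u=(\alpha_1+\sqrt\delta)^{1/2}$ and
$n=\lfloor\sqrt u/\delta\rfloor$. Then $u\to0$, $\alpha_1\le u^2$ and $\delta\le u^4$.

On a window, $S=S_c+o(1)$ and $S(t_2)-S(t_1)=o(\delta n')$. Let $\bar v$ be the mean of
$v$ there. The mean of $\beta SI/\delta$ is then $1-S_c-\bar vS_c+o(1)$, and it is at
least $c$ because of the good years. Identity~\eqref{Y} for $(S_c,0)$ shows that the
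mean of $TI/\delta$ tends to zero. Adding the equations for $E$ and $I$, we find that
the mean of $I/\delta$ is $(1-S_c-\bar vS_c)/\gamma+o(1)$. By~\eqref{edge} and
compactness in $\bar v$, there is $g>0$ such that, eventually, every window satisfies
\begin{equation}\label{dear}
\int_{t_1}^{t_2}L\ge(\cint+2g)n'.
\end{equation}

We replace the window by a much shorter piece, with $v=0$. Let $Y$ correspond to
$(S_c,0)$. First use $T=B$ for $u^2/\delta$ years. This ends with
\[
\log(\delta/Y)\asymp u^2/\delta,\qquad S=S_c+O(u^2).
\]
Then use $T=0$. Since $r\asymp1$, identity~\eqref{Y} reads
$(\log Y)'=\chi(t)(S-S_c)-\mu$ with $\chi\asymp1$. Fix a small $\theta>0$. As long as
$Y\le\theta\delta$ and $S\le(1+S_c)/2$, we have $S'\asymp\delta$. In $t$ such years the
increment of $\log Y$ lies between $c\delta t^2-Cu^2t$ and $C\delta t^2+Cu^2t$. So $Y$
first reaches $\theta\delta$ after $t\asymp u/\delta$ years, and at that time
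$S-S_c\asymp u$.

From then on $Y$ grows at a rate $\asymp u$. Thus $E$ reaches $M'E(t_2)$ within $O(1/u)$
years, during which $S$ changes by $O(\delta/u)=o(u)$. We finish by steering to
$(E(t_2),I(t_2))$ with Lemma~\ref{lem:steer}a).

The new piece has length and cost $O(u/\delta)=o(n)$. Its jump has $\Delta S\asymp u$ and
$0\le\Delta E\le CE(t_2)$. So Lemma~\ref{lem:repair} applies with $\rho=O(\sqrt u)$.

Let $d\ge ct_f$ be the total length of the windows. After replacing them all and
repairing, we have a process of length $t_f-d+o(t_f)$. By~\eqref{dear}, its cost is
smaller than the original by at least $(\cint+2g)d-o(t_f)$. Continue it to time $t_f$ by
Theorem~\ref{thm:upper} with $\zeta=g$. The net saving is at least $gd-o(t_f)$, which is
again a contradiction.
\end{proof}

\section{Optimality of periodic calendars}
\label{sec:cal}

Theorem~\ref{thm:int} does not by itself exclude calendars, because the epidemic may
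answer a calendar with rare large outbreaks. We show that in this case vaccination can
be improved between the outbreaks.

\begin{theorem}[Criterion for the optimality of calendars in~\eqref{P}]\label{thm:cal}
Assume \textup{C1)--C3)}, fix an integer $k\ge1$, and consider a slow sequence.
\begin{enumerate}[a)]
\item If $\beta$ is constant, then $W$, $W_k$ and the infimum over constant controls
all tend to $\cint$.
\item If $\beta$ is not constant, then $W_k-W\to0$ if and only if $W\to\cel$.
\end{enumerate}
In particular, if $\beta$ is not constant and $\cint<\cel$, there is $\theta_k>0$ such
that
\[
W_k\ge W+\theta_k\qquad\text{whenever }\delta\le\theta_k\text{ and }
\delta t_f\ge1/\theta_k.
\]
\end{theorem}

\begin{proof}[Proof of \textup{a)}]
By uniqueness, $T_S$ is invariant under all shifts. Hence $S_c=\gamma/\beta$,
$T_S=\beta S-\gamma$ and $D(S)=1/(\beta S)$. By Lemma~\ref{lem:av}, $\liminf W$ is at
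least the minimum of
\begin{equation}\label{F}
F(S,v)=k_2Q(S)+k_3v^2+(1/S-1-v)/\beta
\end{equation}
over $0\le v\le\nu$ and $0<S\le1/(1+v)$. On $S=1/(1+v)$ we have $F\ge\cel$, and $F$
decreases in $S$ for $S\le S_c$. With~\eqref{edge}, this shows that the minimum is
$\cint$.

Conversely, let $S_*>S_c$ and $j=1-S_*-vS_*>0$. Put $\Gamma=\beta S_*$, and use the
constant controls $v$ and $T=\Gamma-\gamma$. By~\eqref{r},
\[
\eps\beta(S-S_*)=r'+(\Gamma+\eps)(r-\Gamma)+(r-\Gamma)^2\ge r'+(\Gamma+\eps)I'/I.
\]
Let $t_1\le t_f$ be the last time at which $I\ge\delta^2$. Then
$\int_0^{t_1}(S-S_*)\ge-C\log(1/\delta)$, and~\eqref{sum} gives
$\Gamma\int_0^{t_1}I\le\delta jt_f+C$. Thus $\av L\le F(S_*,v)+o(1)$.
\end{proof}

\begin{proof}[Proof of \textup{b)}]
If $W\to\cel$, then $W\le W_k\le W_1\le\cel+o(1)$ gives $W_k-W\to0$. The final assertion
of the theorem follows from the converse and from $\limsup W\le\cint$.

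To prove the converse, suppose that calendars $(T,v)$ of period $k$ are asymptotically
optimal and that, along a subsequence, $W\to c_\infty<\cel$. Then $c_\infty\le\cint$. We
may assume that $T$ converges weakly in $L^2(0,k)$ to some $\overline T\ge0$, that
$\av{T^2}\to H\ge\av{\overline T{}^2}$, and that $\av v\to\bar v$. By C3), $\bar v<\nu$.

Write $\lambda(S)=\lambda(S,\overline T)$. Applying~\eqref{cal} to the Floquet solution
gives
\begin{equation}\label{kper}
\av{\overline T{}^2}\ge Q(S)+\av{(\overline T-T_S)^2}
\quad\text{if }S>S_c\text{ and }\lambda(S)\le0.
\end{equation}
Since $c_\infty<\cel$, it follows that $\lambda(1/(1+\bar v))>0$. So $\lambda$ has a unique
zero $S_*$, and $S_c\le S_*<1/(1+\bar v)$.

\emph{Step 1: $S$ does not stay near $S_*$.} Suppose that $\av{|S-S_*|}\to0$ along a
subsequence. By~\eqref{weight}, Lemma~\ref{lem:fold} applies to
$[0,k\lfloor t_f/k\rfloor]$. Since $\widehat{TI}=T\widehat I$, the limit $i$ is a
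$k$-periodic solution of~\eqref{frozen} for $(S_*,\overline T)$. By the equation for $S$,
$\av{\beta S_*i}=j:=1-S_*-\bar vS_*>0$. Moreover,
\[
c_\infty\ge\av i+k_2\av{\overline T{}^2}+k_3\bar v^2.
\]
If $S_*=S_c$, then $\overline T=0$ and $\av i=j/\gamma$, so~\eqref{edge} gives
$c_\infty>\cint$. If $S_*>S_c$, the average of the $k$ integer shifts of $i$ is a
profile, so $\av i\ge D(S_*)j$. By~\eqref{kper}, $\av{\overline T{}^2}>Q(S_*)$ unless
$\overline T=T_{S_*}$. In the latter case $i$ is a multiple of $i_{S_*}$, and
Lemma~\ref{lem:prof}b) gives $\av i>D(S_*)j$. In every case $c_\infty>\cint$, a
contradiction. We may therefore assume that $\av{|S-S_*|}\ge2\alpha$ for some fixed
$\alpha>0$.

\emph{Step 2: the slow motion.} Choose any base times $t_0$, and regard $S$ and
$y=\delta\log E$ as functions of the slow time $\tau=\delta(t-t_0)$. By
Lemma~\ref{lem:apriori}, $S$ is locally bounded in $BV$, and $y\le0$ is uniformly
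Lipschitz. If $y$ is bounded at the base times, then a subsequence converges, $S$
pointwise and $y$ locally uniformly. Every limit satisfies
\begin{equation}\label{slow}
\frac{dy}{d\tau}=\lambda(S)\ \text{ a.e.},\qquad
\frac{dS}{d\tau}=1-S-\bar vS\ \text{ on }\{y<0\}.
\end{equation}
The second equation follows by averaging, because $E$ and $I$ are exponentially small
where $y<0$. For the first, use~\eqref{Y} for $(S_1,T)$, where $T$ is the calendar itself
and $S_1$ is any constant. Here $Y\asymp E$ uniformly along the sequence, so in the limit
\[
|y(\tau_2)-y(\tau_1)-\lambda(S_1)(\tau_2-\tau_1)|\le C\int_{\tau_1}^{\tau_2}|S-S_1|\,d\tau.
\]
Now take $S_1=S(\tau_1)$ at a continuity point of $S$, and let $\tau_2\to\tau_1$.

There are $\Theta,c_1>0$ such that $\lambda(S)\ge c_1$ once $S$ has followed the second
equation of~\eqref{slow} for a slow time $\Theta$. This has three consequences.

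First, there is $C_1$ such that, eventually, $y\ge-C_1$ on all of $[0,t_f]$. Otherwise,
take as base time the first time at which $y=-C_1$. If $C_1$ is large, the Lipschitz
bound gives a limit with $y<0$ on $[-\Theta-1,0]$. Then $y$ is strictly increasing on
$[-1,0]$, which contradicts the choice of the base time.

Second, in every limit the components of $\{y<0\}$ have length at most
$\Theta'=\Theta+C_1/c_1$.

Third, eventually $\int I\,dt\ge c$ on every interval of slow length $\Theta'+1$.
Otherwise some limit would follow the second equation of~\eqref{slow} on a whole such
interval, and $y$ would increase by more than $C_1$. So there is $c_2>0$ such that
\begin{equation}\label{tail}
\text{the mean of $L$ is at least $k_2H+c_2-o(1)$ on intervals of length $\asymp t_f$.}
\end{equation}

\emph{Step 3: crossings.} For small $h>0$, call an interval $[t_1,t_2]$ with integer
endpoints a \emph{crossing} if its slow length is at most $\Theta'$ and
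\[
|S(t_1)-S_*+h|\le\delta,\qquad |S(t_2)-S_*-h|\le\delta,\qquad
y\le-h\ \text{ on }[t_1,t_2].
\]
Cut $[0,t_f]$ into blocks of slow length $1$. By Step~1, on a positive fraction of them
the mean of $|S-S_*|$ is at least $\alpha$. Consider a limit of such blocks, at slow
distance more than $\Theta'+1$ from $0$ and $t_f$. We have $dy/d\tau=0$, and so $S=S_*$,
almost everywhere on $\{y=0\}$. Hence the block contains a point $\tau_0$ with
$y(\tau_0)<0$ and $|S(\tau_0)-S_*|\ge\alpha$.

On the component of $\{y<0\}$ containing $\tau_0$, the function $S$ is monotone, and $y$
vanishes at both ends. So $S$ increases through $S_*$, at the point where $y$ is least.
Since $dS/d\tau\le1$ and $|\lambda(S)|\ge c|S-S_*|$, this least value is at most
$-c\alpha^2$.

Consequently, for a small fixed $h$, eventually each of these blocks lies within slow
distance $\Theta'+1$ of a crossing. We can thus select $N\asymp\delta t_f$ crossings that
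are at least $1/\delta$ years apart and avoid the last $ct_f$ years.

\emph{Step 4: a cheaper crossing.} Let $J=[S_*-h,S_*+h]$ and
$P_0(S)=1/(1-S-\bar vS)$. Up to $o(1)$, a crossing lasts the slow time $\int_JP_0\,dS$,
changes $y$ by $\int_J\lambda P_0\,dS$, and has
\[
\delta\int_{t_1}^{t_2}L\,dt\ge\int_J(k_2H+k_3\bar v^2)P_0\,dS.
\]
For a smooth function $\varphi$ on $J$ and a small $\xi>0$, put
\[
P_\xi=P_0+\xi\varphi,\qquad v_\xi(S)=\frac{1-S-1/P_\xi(S)}S.
\]
Keep the treatment calendar, and vaccinate with $v_\xi$ evaluated along the solution of
$dS/d\tau=1/P_\xi(S)$ that starts at $S_*-h$. The proof of~\eqref{slow} applies to this
piece. Up to $o(1)$, it crosses $J$ in the slow time $\int_JP_\xi$, changes $y$ by
$\int_J\lambda P_\xi$, and has $\delta\int L=\int_J(k_2H+k_3v_\xi^2)P_\xi$. For small $\xi$
it stays in $\{y\le-h/2\}$.

Suppose that $\bar v>0$. Then
\[
\frac d{d\xi}\Big|_{\xi=0}\int_Jv_\xi^2P_\xi\,dS
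=\int_J\Big(\bar v^2+2\bar v\Big(\frac1S-1-\bar v\Big)\Big)\varphi\,dS.
\]
The functions $1$, $\lambda$ and $1/S$ are linearly independent on $J$. Indeed, $\lambda$
is strictly increasing, so a relation $1/S=A_1+A_2\lambda$ would have $A_2<0$. It would
then make $1/S$ concave in $\log S$, which is false. So we can choose $\varphi$ with
$\int\varphi=\int\lambda\varphi=0$ and $\int\varphi/S<0$.

If $\bar v=0$, choose $\varphi\ge0$ with $\int\varphi=1$ and $\int\lambda\varphi=0$. This is
possible because $\lambda$ changes sign on $J$. Then $0\le v_\xi\le C\xi$, and the
vaccination cost is $O(\xi^2)$.

In both cases, fix $\xi$ small and put $d=\xi\int\varphi\ge0$. Then $0\le v_\xi\le\nu$. Up to
$o(1)$, the new piece ends with the old values of $S$ and $y$, lasts a slow time $d$
longer, and raises $\delta\int L$ by at most
\begin{equation}\label{gain}
(k_2H+c_2)d-g
\end{equation}
for a fixed $g>0$.

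\emph{Step 5: conclusion.} Fix a small $\rho>0$. Prolong each new piece for a slow time
$\rho$, with $v=0$ and the treatment calendar. Since $S>S_*$ there, $S$ and $y$ now exceed
their old values at $t_2$ by amounts $\asymp\rho$. Then steer to the old
$(E(t_2),I(t_2))$ by Lemma~\ref{lem:steer}a), still with $v=0$. These two phases add
$O(\rho)$ to the slow length and to $\delta\int L$. At the break $\Delta S\asymp\rho$, while
$\Delta E\le CE(t_2)$ is exponentially small. The other conditions of
Lemma~\ref{lem:repair} hold with $n=\lfloor1/\delta\rfloor$, because the calendars are
bounded in $L^2(0,k)$.

Replace the $N$ crossings and repair. The resulting process lasts at least
$t_f+Nd/\delta$ years, and we stop it at $t_f$. For small $\xi$, its last $Nd/\delta$ years
come from the untouched end of the original process. By~\eqref{tail} and
$\widetilde L\ge L$, discarding them saves at least $(k_2H+c_2-o(1))Nd/\delta$.
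By~\eqref{gain}, the cost on $[0,t_f]$ has decreased by at least
\[
gN/\delta-C\rho t_f-o(t_f).
\]
Since $N\asymp\delta t_f$, this contradicts asymptotic optimality when $\rho$ is small.
\end{proof}

\section{The effect of seasonality on the cost}
\label{sec:cost}

We first compare an autonomous model with its periodic perturbations. Let
\[
\beta(t)=\beta_0(1+p\,b(t)),\qquad p\ge0,
\]
where $b\not\equiv0$ is $C^1$ and $1$-periodic, with mean zero. Suppose that, for $p=0$,
conditions C1)--C3) hold and $c_0:=\cint<\cel$. Then the minimum of~\eqref{F} is attained
at a point with $S_c<S_*<1/(1+v_*)$. It is determined by
\begin{equation}\label{foc}
2k_2T_*(\beta_0S_*)^2=1,\qquad T_*=\beta_0S_*-\gamma,\qquad
v_*=\min\Big\{\nu,\frac1{2k_3\beta_0}\Big\}.
\end{equation}
Let $\bar\imath=(1/S_*-1-v_*)/\beta_0$ be the corresponding value of $I/\delta$, and let
\[
m_*=\sup\big\{\av{bi}/\av i: i\text{ is a profile at level $S_*$ for }p=0\big\}.
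\]
We have $m_*>0$, since $1+\xi b$ is such a profile for small $\xi>0$.

\begin{theorem}[First-order effect of weak seasonality]\label{thm:weak}
Under these assumptions, as $p\downarrow0$, all limit points of $W$ along slow sequences
equal
\[
c_0-m_*\bar\imath\,p+o(p).
\]
For each fixed $k$, all limit points of $W_k$ are at least $c_0-o(p)$.
\end{theorem}

\begin{proof}
For $p=0$ and constant $T$ the Floquet functions are constant, so
$\partial_p\lambda=\av{\psi_E\beta_0bS_*i}=0$. Constant treatments therefore give
$Q(S_*)\le T_*^2+O(p^2)$. A strict profile $i$ for $p=0$ remains a profile for small $p$,
and gives
\[
D(S_*)\le\frac{1-p\av{bi}/\av i+O(p^2)}{\beta_0S_*}.
\]
By Lemma~\ref{lem:prof}a), $\cint\le c_0-m_*\bar\imath p+o(p)$. Theorem~\ref{thm:upper}
now gives the upper bound for $W$.

For the lower bounds, put $s=\log(S/S_*)$. Apply~\eqref{cal} for the constant rate
$\beta_0$, with $S(1+pb)$ in place of $S$. In this case $\psi_E=\psi_I$, so
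$qa=\beta_0S_*T_*$. By~\eqref{foc} and $\av{\log(1+pb)}=O(p^2)$,
\[
k_2\av{T^2}\ge k_2T_*^2+k_2\av{(T-T_*)^2}+\frac{\av s}{\beta_0S_*}-Cp^2-o(1).
\]
By~\eqref{harm},
\[
\av{I/\delta}=\frac{\av{\e^{-s}}}{\beta_0S_*}-\frac{1+\av v}{\beta_0}
-p\av{bI/\delta}+o(1).
\]
We add these relations and use that $v_*$ minimizes $k_3v^2-v/\beta_0$ on $[0,\nu]$:
\begin{multline}\label{weak}
\av L\ge c_0+k_2\av{(T-T_*)^2}+k_3\av{(v-v_*)^2}+\frac{\av{\e^{-s}-1+s}}{\beta_0S_*}\\
-p\av{bI/\delta}-Cp^2-o(1).
\end{multline}

Now let $p\to0$. For each $p$, go so far along a slow sequence that the term $o(1)$ is at
most $p^2$. Only processes with $\av L\le c_0$ need be considered. For these, \eqref{weak}
shows that $(S,T,v)\to(S_*,T_*,v_*)$ in mean square. The estimates of
Section~\ref{sec:constr} are uniform for small $p$, and the proof of Lemma~\ref{lem:fold}
allows $\beta\to\beta_0$ uniformly. By~\eqref{weight} and~\eqref{harm}, a subsequence of
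the annual folds of $I/\delta$ converges to a profile $i$ for $p=0$ with
$\av i=\bar\imath$. Hence $\av{bI/\delta}\to\av{bi}\le m_*\bar\imath$, and~\eqref{weak} gives
the lower bound for $W$.

For calendars, fold with period $k$. The limit is then a positive periodic solution
of~\eqref{frozen} with constant coefficients, and so it is constant. Thus
$\av{bI/\delta}\to0$, which gives the bound for $W_k$.
\end{proof}

This does not conflict with the very small effect on the cost computed in~\cite{MRRST}.
There $\mu+\eta$ exceeds both $\eps$ and $\gamma$, so renewal is not slow.

\begin{theorem}[Calendars can lose an arbitrary factor]\label{thm:ratio}
For every integer $k\ge1$ and every $R>1$ there are data satisfying \textup{C1)--C3)} such
that $\liminf W_k/W\ge R$ along every slow sequence.
\end{theorem}

\begin{proof}
Let $\gamma=\nu=1$, let $\ell\ge3$ be large, and put $w=\e^{-\ell}$. Take a $1$-periodic
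$C^1$ function $f\ge0$ that vanishes on $[w,1]$ and has $\av f=\ell$. Let
$\beta=A(1+f)$ with $A>1$, and $k_2=w$.

We first work at level $S=1/A$, where~\eqref{frozen} does not depend on $A$. For a
positive continuous $1$-periodic $g$ with $\av g=\ell$, put
\[
i_g(t)=w\exp\int_0^t(f-g).
\]
As $\eps\to\infty$, $\eps e[i_g]\to(1+f)i_g$ uniformly, so $U[i_g]/i_g\to g$ uniformly.
The choice $g\equiv\ell$ shows that $1/A>S_c$ and $Q(1/A)\le2\ell^2$ for large $\eps$.
Next choose $g$ with $\int_w^{2w}g\ge\ell-1$. Then $i_g\le1$, and $i_g\le\e w$ on
$[2w,1]$, so $\av{i_g}\le5w$. Also
$\av{(1+f)i_g}\ge i_g(w)-i_g(0)\ge\e^{-1}-w\ge1/4$. Thus $D(1/A)\le20w$ for large $\eps$.
Fix such an $\eps$. Taking $v=0$, we get, for all $A$ and $k_3$,
\begin{equation}\label{small}
\limsup W\le\cint\le(2\ell^2+20)\,w.
\end{equation}

Now consider calendars of period $k$ with $\av L\le1$. Let $H$ be the mean of $T^2$ over
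a period, so that $H\le1/w+o(1)$. Since $I\le1$, the second equation in~\eqref{r} gives
$\av r\le1+w^{-1/2}+o(1)$. In a year throughout which $S\ge1/16$, the first equation
in~\eqref{r} gives $r'\ge\eps A/16-\eps r-r^2$. For large $A$, the integral of $r$ over
that year is then at least $\sqrt{\eps A}/16$. Fix $A$ so large that such years form a
fraction at most $1/16$ of all years, and then fix $k_3$ so that C3) holds.

In the year after any other year we have $S\le1/16+2\delta$. Hence $\av S\le1/8+o(1)$,
and the equation for $S+E$ gives $\av{\eps E/\delta}\ge3/4-o(1)$.

On an interval of length $h=1/(1+kH)$ we have $\int T\le\sqrt{hkH}\le1$, and so
$\int(\gamma+\mu+T)\le3$. Variation of constants in the equation for $I$ gives
$\av{I/\delta}\ge\e^{-3}h\av{\eps E/\delta}-o(1)$. Therefore
\[
\av L\ge wH+\frac{\e^{-4}}{1+kH}-o(1)\ge2\e^{-2}\sqrt{w/k}-w-o(1).
\]
The last bound is trivial when $\av L>1$, so it holds for $W_k$. Its ratio
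to~\eqref{small} tends to infinity with $\ell$.
\end{proof}

\begin{remark}
The strategies of Theorem~\ref{thm:upper} have treatment bounded independently of
$\delta$ and $t_f$, and an upper bound on $T$ can only raise $W_k$. So the factor in
Theorem~\ref{thm:ratio} persists under a sufficiently large constraint
$T\le\tau_{\max}$, as in~\cite{MRRST}. The same is true of the gap between $W_k$ and $W$
in Theorem~\ref{thm:weak}, for each small fixed $p$. Our proofs of
Theorems~\ref{thm:int} and~\ref{thm:cal}b) do use the absence of this constraint, through
Lemma~\ref{lem:repair}. They give no explicit threshold for $\delta$. For a general
non-constant $\beta$ we have not determined the limit of $W$, only the upper bound
$\cint$.
\end{remark}

\end{document}
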